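# The Complexity of Satisfiability for Sub-Boolean Fragments of ALC over Bounded Signatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every finite set of Boolean operators, concept satisfiability with respect to general axioms in the corresponding fragment of ALC is known to be trivial or EXPTIME-complete. The known lower bound uses unboundedly many roles, atomic concepts and axioms. We show that one role, no atomic concept and a constant number of axioms suffice, even if ⊥ is the only Boolean operator. We then classify the satisfiability problems with axioms for all operator sets and all signatures with at least one role. For fragments with only one quantifier, we do the same for signatures that also contain an atomic concept. Every case is in P, PSPACE-complete or EXPTIME-complete.

## 1 Introduction

Reasoning with general axioms in the description logic ALC is EXPTIME-complete. Two natural ways to look for easier cases are to remove Boolean operators and to bound the vocabulary.

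Meier and Schneider [16] pursued the first way for all operator sets at once, using Post's lattice. They showed that each satisfiability problem with axioms is trivial or hard for coNP, PSPACE or EXPTIME. In [17] they raised all these lower bounds to EXPTIME and also studied fragments with one quantifier. This classification, which the recent survey [3] reports for infinitely many modalities, uses an unbounded vocabulary. In particular, the reduction for the weakest fragments introduces fresh roles and atomic concepts to simulate conjunctions.

The second way has been explored in modal logic. Satisfiability in K remains PSPACE-hard with one variable [11] and with none [12, 6], and variable-free PDL remains EXPTIME-hard [19]. These results replace variables by formulas that describe the shape of a model, and they keep binary connectives to combine those formulas.

This paper imposes both restrictions together. Its central result is that concept satisfiability is EXPTIME-hard with respect to a *constant number* of axioms of the form

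$$Q_1R.\cdots Q_mR.\bot\;\sqsubseteq\;Q'_1R.\cdots Q'_nR.\bot\qquad(Q_i,Q'_j\in\{\exists,\forall\}),$$

where $R$ is one fixed role and the concept tested is also a string of quantifiers ending in ⊥. We use this to classify the nontrivial cases as follows.

- With both quantifiers, concept satisfiability with respect to axioms and ontology satisfiability are EXPTIME-complete over every signature that has a role and admits a concept.
- With both quantifiers, TBox satisfiability is in P if there is just one role and, in addition, there are no atomic concepts or every operator depends on at most one argument. Otherwise it is EXPTIME-complete.
- With one quantifier and at least one atomic concept, each problem is in P, PSPACE-complete or EXPTIME-complete. Which case applies depends on the signature only through whether it has a second role.

## 2 Preliminaries

**Description logic.** Concepts are built by

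$$C::=A\mid o(C,\dots,C)\mid\exists R.C\mid\forall R.C$$

from atomic concepts $A$ (*atoms*), roles $R$ and Boolean operators $o$. They have the usual semantics and are written without sharing of subconcepts. A TBox is a finite set of inclusions $C\sqsubseteq D$. An ontology may also contain assertions $C(a)$ and $R(a,b)$. We write $e\in C$ for $e\in C^{\mathcal I}$ when $\mathcal I$ is clear.

The problems TSAT and OSAT ask whether a TBox, respectively an ontology, has a model. TCSAT and OCSAT ask for a model in which a given concept is nonempty. For each of these four problems ⋆SAT, let $\star\mathrm{SAT}^{k,r}_Q(B)$ be its restriction to operators from the finite set $B$, quantifiers from $Q$, at most $k$ atoms and at most $r$ roles. Here $0\le k\le\omega$ and $1\le r\le\omega$, and ω means no bound. If $k=0$, we assume that $B$ contains a nullary operator, since otherwise there are no concepts.

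For all parameters, TSAT reduces to OSAT, TCSAT reduces to OCSAT, and OCSAT reduces to OSAT by asserting the concept of a fresh individual.

When there is one role $R$, we write $\Diamond$ for $\exists R.$ and $\Box$ for $\forall R.$ An element without successors is a *dead end*. An interpretation without dead ends is *serial*.

**Complexity theory.** All reductions are logspace many-one reductions. A problem is *trivial* if all its instances are satisfiable.

**Boolean operators.** The clone $[B]$ consists of the functions obtained from $B$ and the projections by composition. We use the following clones.

| Clone | Description or base |
|---|---|
| $\mathsf R_0$; $\mathsf R_1$ | $f(0,\dots,0)=0$; $\ f(1,\dots,1)=1$ |
| $\mathsf M$ | monotone functions, $\{\wedge,\vee,\bot,\top\}$ |
| $\mathsf S_{11}$ | $\{x\wedge(y\vee z),\bot\}$ |
| $\mathsf L_3$ | $\{x\oplus y\oplus z\oplus1\}$ |
| $\mathsf E_0$; $\mathsf E$ | $\{\wedge,\bot\}$; $\ \{\wedge,\bot,\top\}$ |
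| $\mathsf V_0$; $\mathsf V$ | $\{\vee,\bot\}$; $\ \{\vee,\bot,\top\}$ |
| $\mathsf N_2$; $\mathsf N$ | $\{\neg\}$; $\ \{\neg,\top\}$ |
| $\mathsf I_0$; $\mathsf I$ | $\{\bot\}$; $\ \{\bot,\top\}$ |

Two facts can be read off Post's lattice [18, 4].

- **(P1)** A clone contained in neither $\mathsf R_0$ nor $\mathsf R_1$ is one of $\mathsf I,\mathsf N_2,\mathsf N,\mathsf E,\mathsf V,\mathsf M$, or contains $\mathsf L_3$.
- **(P2)** A clone contained in $\mathsf M$ but not in $\mathsf R_1$ is one of $\mathsf I_0,\mathsf I,\mathsf E_0,\mathsf E,\mathsf V_0,\mathsf V$, or contains $\mathsf S_{11}$.

**Auxiliary results.** The first lemma is the base independence argument of [16]. It introduces atoms, so in lower bounds we apply it only before reducing the signature.

**Lemma 1 (Flattening).** *Let $B'\subseteq[B]$. An instance over $B'$ can be turned into one over $B$, with the same roles and quantifiers, whose axioms have bounded size and whose asserted and tested concepts are atoms. Models of the new instance are models of the old one. Models of the old one become models of the new one by interpreting fresh atoms.*

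*Proof.* Name each subconcept by an atom, using axioms $A\equiv o(A_1,\dots,A_n)$, $A\equiv\exists R.A'$ and $A\equiv\forall R.A'$. Then replace each $o$ by a fixed $B$-concept that defines it. ∎

**Lemma 2.** *Let $B\not\subseteq\mathsf R_1$. For every $k$, an instance over $B\cup\{\bot\}$ without atoms reduces to one over $B$ with at most $k$ atoms and at most one more axiom. If also $B\not\subseteq\mathsf R_0$, the same holds for $B\cup\{\bot,\top\}$.*

*Proof.* Take $f\in B$ with $f(1,\dots,1)=0$. If $B$ has a nullary operator, then ⊥ is available, directly or as $f(\top,\dots,\top)$. Otherwise $k\ge1$. Replace ⊥ by an atom $p$ and add $p\sqsubseteq f(p,\dots,p)$, which holds iff $p$ is empty. Finally, if $g\in B\setminus\mathsf R_0$, then $g(\bot,\dots,\bot)$ defines ⊤. ∎

For a word $u\in\{\Diamond,\Box\}^*$, let $\bar u$ result from exchanging $\Diamond$ and $\Box$.

**Lemma 3.** *In every interpretation, $\neg uC\equiv\bar u\neg C$ and $uC\sqcap\bar uD\sqsubseteq\Diamond^{|u|}(C\sqcap D)$.*

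*Proof.* Use induction on $|u|$ and the valid inclusion $\Diamond C\sqcap\Box D\sqsubseteq\Diamond(C\sqcap D)$. ∎

We also use *duality*, as in [17]. The concept $C^d$ results from $C$ by dualising all operators and quantifiers, and $\mathcal T^d=\{D^d\sqsubseteq C^d\mid C\sqsubseteq D\in\mathcal T\}$. If $\mathcal I^d$ is $\mathcal I$ with all atoms complemented, then $(C^d)^{\mathcal I^d}$ is the complement of $C^{\mathcal I}$. Hence $\mathcal I\models\mathcal T$ iff $\mathcal I^d\models\mathcal T^d$.

## 3 Complexity Results for Unbounded Signatures

Our point of comparison is the following dichotomy. Part (1) is from [16], and Parts (2) and (3) are from Theorem 8 of the arXiv version of [17].

**Theorem 4 ([16, 17]).** *Let $Q=\{\exists,\forall\}$ and $k=r=\omega$.*

1. *If $B\subseteq\mathsf R_1$, all four problems are trivial. If $B\subseteq\mathsf R_0$, TSAT is trivial.*
2. *If $B\not\subseteq\mathsf R_1$, then TCSAT, OSAT and OCSAT are EXPTIME-complete.*
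3. *If $B\not\subseteq\mathsf R_0$ and $B\not\subseteq\mathsf R_1$, then TSAT is EXPTIME-complete.*

Triviality and membership in EXPTIME pass to all $Q$, $k$ and $r$. We use two further results. Satisfiability of ontologies built from $\sqcap,\top,\bot,\exists$ is in P [2]. Deciding $\mathcal T\models A\sqsubseteq A'$ for atoms $A,A'$ is EXPTIME-hard in $\mathcal{FL}_0$, the logic built from $\sqcap,\top,\forall$ [2, 13].

## 4 Complexity Results for Bounded Signatures

### Main results

**Theorem 5.** *Let $B$ be a finite set of Boolean operators with $B\not\subseteq\mathsf R_1$, and let $k\ge0$ and $r\ge1$. If $k=0$, let $B$ contain a nullary operator.*

1. *$\mathrm{TCSAT}^{k,r}_{\exists\forall}(B)$, $\mathrm{OSAT}^{k,r}_{\exists\forall}(B)$ and $\mathrm{OCSAT}^{k,r}_{\exists\forall}(B)$ are EXPTIME-complete.*

*If moreover $B\not\subseteq\mathsf R_0$, then $\mathrm{TSAT}^{k,r}_{\exists\forall}(B)$ is*

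2. *EXPTIME-complete if $r\ge2$;*
3. *EXPTIME-complete if $r=1$, $k\ge1$ and $B\not\subseteq\mathsf N$;*
4. *in P in the remaining cases.*

*There is an absolute constant $c$ such that hardness in (1) and (2) holds for instances with at most $c$ axioms.*

*Proof.* Parts (1) and (2), including the bound $c$, follow from Lemmas 13 and 2. Part (3) follows from Lemma 14 and (P1). Part (4) is Lemma 7. ∎

**Theorem 6.** *Let $Q$ consist of one quantifier, let $k,r\ge1$, and let $B\not\subseteq\mathsf R_1$. For TSAT, also let $B\not\subseteq\mathsf R_0$. The complexity of $\star\mathrm{SAT}^{k,r}_Q(B)$ is given by the table below, where ⋆SAT′ is any of TCSAT, OSAT and OCSAT. A split entry refers to $r=1$ and to $r\ge2$, in this order. PSPACE and EXPTIME denote completeness.*

| $[B]$ | $\mathrm{TSAT}_\exists$ | $\mathrm{TSAT}_\forall$ | $\star\mathrm{SAT}'_\exists$ | $\star\mathrm{SAT}'_\forall$ |
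|---|---|---|---|---|
| $\mathsf I_0,\mathsf I$ | in P | in P | in P | in P |
| $\mathsf E_0,\mathsf E$ | in P | in P / EXPTIME | in P | PSPACE / EXPTIME |
| $\mathsf V_0,\mathsf V$ | in P / EXPTIME | in P | in P / EXPTIME | in P |
| $\mathsf N_2,\mathsf N$ | in P / EXPTIME | in P / EXPTIME | EXPTIME | EXPTIME |
| all others | EXPTIME | EXPTIME | EXPTIME | EXPTIME |

*Proof.* Lemmas 7–9 give membership in P and PSPACE. The lower bounds in the second and third rows are Lemmas 16(1) and 17, and those in the fourth row are Lemma 15. In the last row, TSAT is covered by (P1) and Lemmas 14 and 16(3). The other problems are covered by (P2) and Lemmas 15 and 16(2). ∎

Theorem 5 contains Theorem 4(2) and (3) as the case $k=r=\omega$. Its smallest hard case, $\mathrm{TCSAT}^{0,1}_{\exists\forall}(\{\bot\})$, leaves little to remove. Dropping either quantifier puts it in P, and bounding the quantifier depth leaves finitely many instances.

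Part (4) and the split entries of Theorem 6 show that the classification for unbounded signatures does not transfer to a single role, unless complexity classes collapse. The contribution of Theorem 6 lies in the bounded cases; for $k=r=\omega$, see [17].

### Proofs of the main results

We begin with the upper bounds.

**Lemma 7.** *$\mathrm{TSAT}^{k,1}_{\exists\forall}(B)$ is in P if $k=0$ or $B\subseteq\mathsf N$.*

*Proof.* If a model has a dead end, that element alone is a model. It therefore suffices to test for a model consisting of one dead end, and for a serial model.

Let $k=0$. By induction, each concept has the same truth value at all elements of all serial interpretations. So we only need to evaluate the TBox in the two one-element interpretations.

Let $B\subseteq\mathsf N$. Flatten the TBox over $\{\neg,\top\}$, and replace ⊤ by a fresh atom $U$ with the axiom $\neg U\sqsubseteq U$. After contraposition, every axiom has the form $L\sqsubseteq L'$, $L\sqsubseteq\Box L'$ or $L\sqsubseteq\Diamond L'$ with literals $L,L'$. The test for a dead end is then an instance of 2-SAT.

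For the serial test, add $U\sqsubseteq\Diamond U$ and list the axioms of the third form as $L_i\sqsubseteq\Diamond L'_i$, $1\le i\le q$. Let Φ consist of the following binary clauses, for all $w\in\{1,\dots,q\}^*$ and $1\le i\le q$:

- $L(w)\to L'(w)$ for each axiom $L\sqsubseteq L'$;
- $L(w)\to L'(wi)$ for each axiom $L\sqsubseteq\Box L'$;
- $L_i(w)\to L'_i(wi)$.

A solution of Φ is a model on the full $q$-ary tree. Conversely, a serial model yields a solution. Map ε to any element, and map $wi$ to a successor of the image of $w$, chosen in $L'_i$ whenever that image is in $L_i$.

By compactness and the 2-SAT criterion [1], Φ is unsatisfiable iff its implication graph has a closed walk through two complementary literals. Let $L(v)$ be a literal on such a walk with $|v|$ minimal. The walk stays in the subtree at $v$. Together with its contrapositive, it yields a closed walk through $L(v)$ and $\neg L(v)$ in that subtree. The graph on this subtree is isomorphic to the whole graph. Thus Φ is unsatisfiable iff, for some $L$, the literals $L(\varepsilon)$ and $\neg L(\varepsilon)$ are reachable from each other.

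The implication graph is the configuration graph of a pushdown system of polynomial size, with the literals as states and $w$ as the stack. Reachability between two configurations of a pushdown system is in P [5]. ∎

**Lemma 8.** *For all $k$ and $r$, $\mathrm{OSAT}^{k,r}_\exists(B)$ is in P if $B\subseteq\mathsf E$, and $\mathrm{OSAT}^{k,r}_\forall(B)$ is in P if $B\subseteq\mathsf V$.*

*Proof.* The first claim follows from Lemma 1 and [2]. The second reduces to it by duality. Each resulting negated assertion $\neg C(a)$ is replaced by $Y(a)$ and $Y\sqcap C\sqsubseteq\bot$, with $Y$ fresh. ∎

**Lemma 9.** *If $B\subseteq\mathsf V$, then $\mathrm{OSAT}^{\omega,1}_\exists(B)$ is in P. If $B\subseteq\mathsf E$, then $\mathrm{TSAT}^{\omega,1}_\forall(B)$ is in P and $\mathrm{OSAT}^{\omega,1}_\forall(B)$ is in PSPACE.*

*Proof.* By flattening and duality, consider a flattened TBox $\mathcal T$ over $\sqcup,\top,\bot,\Diamond$, together with assertions $A(a)$, $\neg A(a)$ and $R(a,b)$. We show that satisfiability is in PSPACE, and in P if there are no negated assertions. We may assume that there is an individual. Let Σ consist of ⊤ and the atoms that occur, and let $n=|\Sigma|$.

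A *line* is a sequence $\Lambda=(\Lambda_0,\Lambda_1,\dots)$ of subsets of Σ such that $\top\in\Lambda_0$, and $\top\in\Lambda_j$ whenever $\Lambda_j\cup\Lambda_{j+1}\ne\emptyset$. It describes an interpretation on the finite or infinite path $\{j\mid\top\in\Lambda_j\}$. Call the line *good* if this is a model of $\mathcal T$. Being a good line is a condition on $\Lambda_0$ and on pairs of adjacent entries. Unions and inclusions of lines are taken entrywise, and σ deletes the first entry. Every concept is equivalent to a disjunction of concepts $\Diamond^jY$ with $Y\in\Sigma$, so nonempty unions of good lines are good.

*Claim.* The ontology is satisfiable iff there are good lines $\Lambda^a$, one per individual, such that $\Lambda^a_0$ satisfies the concept assertions about $a$, and $\Lambda^b\subseteq\sigma\Lambda^a$ for each assertion $R(a,b)$.

*Proof of claim.* The *trace* of an element $e$ is the line with entries $\{Y\in\Sigma\mid e\in\Diamond^jY\}$. Position $j$ of the trace exists and satisfies $C$ iff $e\in\Diamond^jC$. So in a model, the traces of the individuals are as required.

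Conversely, take the disjoint union of the lines, and join their roots as the role assertions demand. By induction on the index of an entry, the inclusions ensure that no trace changes. Hence no concept changes its extension. This proves the claim.

The tuples $(\Lambda^a_j)_a$ are the nodes of a graph of exponential size whose edges can be recognised in polynomial time. The claim asks for an infinite path from a suitable initial node. Guessing a path into a cycle takes polynomial space.

Now suppose that there are no negated assertions and that a solution $(\Lambda^a)_a$ exists. Let $G$ be the union of all good lines. The sequence $\sigma G$ is good or has only empty entries, so $G_0\supseteq G_1\supseteq\cdots$. If $G_j=G_{j+1}$, then repeating $G_j$ forever from position $j$ gives a good line that contains $G$, and so equals $G$. Hence $G$ is constant from position $n$ on.

Let $d(a)$ be the largest $d\le n$ such that a walk of $d$ role assertions ends in $a$. Then $\Lambda^a\subseteq\sigma^{d(a)}G$. Also, $d(b)\ge\min(n,d(a)+1)$ for each assertion $R(a,b)$. So the lines $\sigma^{d(a)}G$ form a solution, and they are constant from position $n$ on.

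The existence of such a solution is expressed by polynomially many clauses over the variables "$Y\in\Lambda^a_j$" with $j\le n$. Each clause has at most one negative literal, so their satisfiability is in P. ∎

Most lower bounds start from the following form of the usual machine simulation. A *queue game* consists of a finite alphabet Γ, maps $\delta_0,\delta_1\colon\Gamma^3\to\Gamma$, and a partition of $\Gamma^3$ into accepting, existential and universal triples. A position is a word $s=s_1\cdots s_m$ with $m\ge3$. Its *front* is $h=s_1s_2s_3$, and its successors are $s_2\cdots s_m\delta_b(h)$ for $b=0,1$.

The *winning* positions form the least set that contains every position with an accepting front, with an existential front and a winning successor, or with a universal front and only winning successors. The game is *deterministic* if $\delta_0=\delta_1$.

**Lemma 10.** *There is a queue game whose set of winning positions is EXPTIME-hard, and a deterministic one for which it is PSPACE-hard.*

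*Proof.* By [7] and padding, some EXPTIME-complete language is accepted by a one-tape alternating machine that stays on the cells of its input. By splitting steps, we may assume that the state and the scanned symbol determine the written symbol, the head move (possibly none), and two possibly equal next states. Halting configurations are their own successors.

Write a configuration as a word $w=w_1\cdots w_n$ in which the scanned cell also records the state. Let Γ consist of these letters and a separator $\#$. If the middle letter of a triple is $\#$, both maps return $\#$. Otherwise $\delta_b$ returns the next content of the middle cell under choice $b$. Triples that cannot occur get arbitrary values. A triple is accepting if its middle letter records an accepting state. Any other triple is universal if it contains a universal state, and existential otherwise.

From $\#w\#$, the next $n+1$ moves lead to $\#w'\#$ for a successor configuration $w'$. Only the move that writes the newly scanned cell offers a choice, and its front contains the old state. So $\#w\#$ is winning iff the machine accepts from $w$. For the second claim, start from a deterministic machine for a PSPACE-complete language. ∎

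Fix the first game. The next lemma is a Horn encoding of alternation, in the tradition of [14], arranged to use boundedly many axioms.

**Lemma 11.** *From a position $s$ one can compute a TBox $\mathcal H_s$ over $\{\sqcap,\top,\bot\}$ and one role that is satisfiable iff $s$ is not winning. All its models are serial, and its numbers of axioms and atoms are bounded independently of $s$.*

*Proof.* Let $m=|s|$. For a triple $h$, abbreviate $P_{1,h_1}\sqcap P_{2,h_2}\sqcap P_{3,h_3}$ by $P_h$. For $\gamma\in\Gamma$, $j\in\{1,2,3\}$ and $b\in\{0,1\}$, the TBox contains

$$\top\sqsubseteq\Diamond X_\gamma,\qquad X_\gamma\sqsubseteq\Box^{m-j}P_{j,\gamma},\qquad X_\gamma\sqcap W\sqsubseteq W_\gamma,\tag{1}$$

$$\begin{aligned}P_h&\sqsubseteq W&&\text{for accepting }h,\\P_h\sqcap\Diamond W_{\delta_b(h)}&\sqsubseteq W&&\text{for existential }h,\\P_h\sqcap\Diamond W_{\delta_0(h)}\sqcap\Diamond W_{\delta_1(h)}&\sqsubseteq W&&\text{for universal }h,\end{aligned}\tag{2}$$

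$$F\sqsubseteq X_{s_m},\qquad F\sqcap W\sqsubseteq\bot,\tag{3}$$

$$\top\sqsubseteq\Diamond(X_{s_1}\sqcap\Diamond(X_{s_2}\sqcap\cdots\Diamond(X_{s_{m-1}}\sqcap\Diamond F)\cdots)).\tag{4}$$

Suppose that $s$ is not winning. Take the domain $\Gamma^m$, with edges from $t$ to $t_2\cdots t_m\gamma$ for all γ. Let $X_\gamma$ hold where $t_m=\gamma$, and $P_{j,\gamma}$ where $t_j=\gamma$. Let $W$ be the set of winning positions, $W_\gamma=W\cap X_\gamma$ and $F=\{s\}$. This is a model.

Conversely, take any model. Say that $e$ *carries* $t\in\Gamma^m$ if there is a path $e_1,\dots,e_m=e$ with $e_i\in X_{t_i}$ for all $i$. By (1), such an $e$ is in $P_{t_1t_2t_3}$, and each successor position of $t$ is carried by a successor of $e$. By (1), (2) and induction on the definition of winning, every element that carries a winning position is in $W$. By (3) and (4), some element outside $W$ carries $s$. ∎

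We now put $\mathcal H_s$ into a form that quantifier strings can simulate. *Ladders* are the concepts

$$D::=\bot\mid\top\mid\Diamond D\mid A\sqcup\Diamond D\mid\neg A\sqcap\Diamond D.$$

A TBox is *normal* if each axiom is either $\top\sqsubseteq D$ for a ladder $D$, or an *exclusion*

$$\Diamond^jA\sqsubseteq\mu\neg A',$$

where $j\ge0$, $\mu\in\{\Diamond,\Box\}^*$, and $A,A'$ are distinct atoms.

**Lemma 12.** *From $s$ one can compute a normal TBox with boundedly many axioms and atoms that has a serial model if $s$ is not winning, and no model otherwise.*

*Proof.* For each atom $A$ in (4), add $\top\sqsubseteq A\sqcup\hat A$ with $\hat A$ fresh. In (4), replace $X_\gamma$ by $\neg\hat X_\gamma$, and $F$ by $\neg\hat F\sqcap\Diamond\top$. This does not affect satisfiability, and it turns the right-hand side of (4) into a ladder.

Every other axiom is equivalent to a clause

$$\top\sqsubseteq\mu_0L_0\sqcup\dots\sqcup\mu_qL_q$$

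with $q\le5$, words $\mu_j\in\{\Diamond,\Box\}^*$ and literals $L_j$.

For each atom $A$ introduced so far, take a fresh atom $A^-$ and add $\top\sqsubseteq A\sqcup\Diamond(A^-\sqcup\Diamond\bot)$. Put $A^*=\Box\neg A^-$ and $(\neg A)^*=\neg A$. The added axioms entail $L^*\sqsubseteq L$ for each literal $L$ over these atoms. Now replace each clause by

$$\top\sqsubseteq G_0\sqcup\Diamond(G_1\sqcup\cdots\Diamond(G_q\sqcup\Diamond\bot)\cdots),\qquad\Diamond^jG_j\sqsubseteq\mu_jL_j^*\quad(0\le j\le q),$$

with fresh atoms $G_j$. The resulting TBox is normal. The displayed ladder is equivalent to $\bigsqcup_j\Diamond^jG_j$, so the new axioms entail the clause.

Conversely, unravel a serial model of the previous axioms into a tree. Let $A^-$ consist of the children of elements outside $A$. Let $G_j$ consist of the elements exactly $j$ steps below an instance of $\mu_jL_j$. Then $L^*\equiv L$ and $\Diamond^jG_j\equiv\mu_jL_j$ hold in the tree, and so do all new axioms. ∎

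The next lemma is the core of the paper. Encoding atoms by the shape of a model goes back to [11, 12, 6], and conjunctions of quantifier strings occur in the coNP lower bound of [10]. The difficulty here is that axioms hold at *all* elements, and we have no conjunction with which to disable them at auxiliary elements. The code of an atom will in fact be true at some unintended elements. We arrange that no two codes are true at the same unintended element, which is enough to satisfy the exclusions there.

**Lemma 13.** *$\mathrm{TCSAT}^{0,1}_{\exists\forall}(\{\bot\})$ and $\mathrm{TSAT}^{0,2}_{\exists\forall}(\{\bot,\top\})$ are EXPTIME-hard, already for a constant number of axioms.*

*Proof.* Let $\mathcal T$ be the TBox of Lemma 12, with atoms $A_1,\dots,A_n$. Put

$$\lambda=2n+2,\qquad\ell=\lambda+2,\qquad Z=\Diamond^\lambda\Box\bot,\qquad u_i=\Diamond^{n+i}\,\Box\,\Diamond^{n+1-i}\,\Box .$$

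Each $u_i$ has length $\ell-1$. The concept $u_i\bot$ will represent $A_i$, and ℓ edges will represent one edge. Translate ladders by

$$\tau(\bot)=\bot,\qquad\tau(\top)=Z,\qquad\tau(\Diamond D)=\Diamond^\ell\tau(D),$$

$$\tau(A_i\sqcup\Diamond D)=u_i\Diamond\tau(D),\qquad\tau(\neg A_i\sqcap\Diamond D)=\bar u_i\Diamond\tau(D).$$

Let $\mu^{(\ell)}$ be μ with each letter repeated ℓ times. The TBox $\mathcal T^*$ consists of

$$Z\sqsubseteq\Box^\ell Z,\qquad Z\sqsubseteq u_i\Diamond Z\quad(1\le i\le n),\tag{5}$$

$$Z\sqsubseteq\tau(D)\quad\text{for each axiom }\top\sqsubseteq D,\tag{6}$$

$$\Diamond^{j\ell}u_i\bot\sqsubseteq\mu^{(\ell)}\,\bar u_{i'}\Diamond\,u_i\Diamond Z\quad\text{for each exclusion }\Diamond^jA_i\sqsubseteq\mu\neg A_{i'}.\tag{7}$$

It has $|\mathcal T|+n+1$ axioms and uses only $\Diamond$, $\Box$ and ⊥.

*Claim 1.* If $Z$ is satisfiable with respect to $\mathcal T^*$, then $\mathcal T$ has a model.

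*Proof of claim.* Let $\mathcal J\models\mathcal T^*$ with $Z^{\mathcal J}\ne\emptyset$. By (5), the set $Z^{\mathcal J}$ is closed under ℓ-step successors. Define $\mathcal I$ on this set. Its role is the ℓ-step relation of $\mathcal J$, and $A_i$ holds where $u_i\bot$ holds in $\mathcal J$.

We show $Z^{\mathcal J}\cap\tau(D)^{\mathcal J}\subseteq D^{\mathcal I}$ by induction on the ladder $D$. The cases ⊥, ⊤ and $\Diamond D$ are immediate. For the other two, let $e\in Z^{\mathcal J}$.

- Suppose $e\in u_i\Diamond\tau(D)$ and $e\notin A_i^{\mathcal I}$. Then $e\in\bar u_i\top$, and Lemma 3 gives $e\in\Diamond^\ell\tau(D)$.
- Suppose $e\in\bar u_i\Diamond\tau(D)$. Then $e\in\bar u_i\top$, so $e\notin A_i^{\mathcal I}$. Also $e\in u_i\Diamond Z$ by (5), and Lemma 3 again gives $e\in\Diamond^\ell\tau(D)$.

In both cases the induction hypothesis yields $e\in(\Diamond D)^{\mathcal I}$. By (6), $\mathcal I$ therefore satisfies the ladder axioms. The right-hand side of (7) implies $\mu^{(\ell)}\neg u_{i'}\bot$, so $\mathcal I$ satisfies the exclusions too.

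*Claim 2.* If $\mathcal T$ has a serial model $\mathcal I$, then $Z$ is satisfiable with respect to $\mathcal T^*$.

*Proof of claim.* For each element $e$ of $\mathcal I$, the interpretation $\mathcal J$ contains two paths

$$x^e_0\to x^e_1\to\dots\to x^e_\lambda,\qquad y^e_{n+2}\to y^e_{n+3}\to\dots\to y^e_{\lambda+1}.$$

Its remaining edges are

- $x^e_{\lambda-1}\to y^e_\lambda$;
- $x^e_{n+i}\to y^e_{n+i+1}$ for each $i\in\{1,\dots,n\}$ with $e\notin A_i^{\mathcal I}$;
- $y^e_{\lambda+1}\to x^{e'}_0$ for each edge $e\to e'$ of $\mathcal I$.

Call the subscript of an element its *level*. Every edge raises the level by one modulo ℓ. The dead ends are exactly the elements $x^e_\lambda$, so $Z$ holds exactly at level 0. The ℓ-step relation on level 0 is a copy of the role of $\mathcal I$.

For every concept $C$ we have

$$x^e_0\in u_iC\iff e\in A_i^{\mathcal I}\ \text{ or }\ y^e_{\lambda+1}\in C.\tag{8}$$

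Indeed, if $e\in A_i^{\mathcal I}$, then the only successor of $x^e_{n+i}$ is $x^e_{n+i+1}$. This element reaches a dead end in $n+1-i$ steps, and $\Box C$ holds there. If $y^e_{\lambda+1}\in C$, then $y^e_\lambda\in\Box C$. Every successor of $x^e_{n+i}$ reaches $y^e_\lambda$ in $n+1-i$ steps, because $n+i+1\le\lambda-1$. For the other direction, let $e\notin A_i^{\mathcal I}$. Then every element $n+i$ steps from $x^e_0$ has the successor $y^e_{n+i+1}$, from which the only way on is along the $y$-path. So $x^e_0\in u_iC$ forces $y^e_{\lambda+1}\in C$.

By (8) and Lemma 3, $x^e_0\in\bar u_iC$ iff $e\notin A_i^{\mathcal I}$ and $y^e_{\lambda+1}\in C$. Induction on ladders now gives

$$x^e_0\in\tau(D)\iff e\in D^{\mathcal I}.\tag{9}$$

Since $u_i\Diamond Z=\tau(A_i\sqcup\Diamond\top)$ and $\mathcal I$ is serial, (5) and (6) hold.

It remains to check (7). An instance of $u_i\bot$ reaches a dead end in exactly $n+i$ or exactly λ steps. Its level is therefore 0 or $t_i:=n+2-i$. The same is true of an instance of the left-hand side of (7). Write $Y=\bar u_{i'}\Diamond u_i\Diamond Z$.

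*Level 0.* By (8), $u_i\bot$ represents $A_i$. The concept $Y$ is the translation of $\neg A_{i'}\sqcap\Diamond(A_i\sqcup\Diamond\top)$, so it represents $\neg A_{i'}$ by (9) and seriality. Thus (7) holds at this level because $\mathcal I$ satisfies the exclusion.

*Level $t_i$.* As $2\le t_i\le n+1$, the elements of this level are the $x^e_{t_i}$. Each reaches a dead end in $n+i$ steps, so each is in $u_i\Diamond Z$. Level $t_i-1$ has no dead ends, so all its elements are in $\Diamond u_i\Diamond Z$.

Since $i\ne i'$, we have $t_i\notin\{0,t_{i'}\}$, and hence $x^e_{t_i}\in\bar u_{i'}\top$. If $x^e_{t_i}$ were outside $Y$, it would be in $u_{i'}\neg\Diamond u_i\Diamond Z$. Lemma 3 would then give an element outside $\Diamond u_i\Diamond Z$ at distance $\ell-1$, that is, at level $t_i-1$. This is impossible, so $Y$ holds throughout level $t_i$.

Every element of level $t_i$ has an ℓ-step successor, and all such successors have level $t_i$. Therefore $\mu^{(\ell)}Y$ holds throughout this level as well. This proves Claim 2.

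The two claims and Lemma 12 give the result for TCSAT. For TSAT, add $\top\sqsubseteq\exists S.Z$ with a second role $S$, as in [16]. ∎

For TSAT with one role, dead ends are of no help, as the proof of Lemma 7 shows. We use a different encoding, in which every element represents an element of the original model.

**Lemma 14.** *If $[B]$ contains $\mathsf E$, $\mathsf V$ or $\mathsf L_3$, then $\mathrm{TSAT}^{1,1}_{\exists\forall}(B)$ is EXPTIME-hard. If $\mathsf L_3\subseteq[B]$, either quantifier alone suffices.*

*Proof.* For $\mathsf E$ start with $\mathcal H_s$, and for $\mathsf V$ with $\mathcal H_s^d$. For $\mathsf L_3$, let $g(x,y,z)=x\oplus y\oplus z\oplus1$ and flatten $\mathcal H_s$. Add $O\sqsubseteq g(O,O,O)$ for a fresh atom $O$, which makes $O$ empty. Replace ⊥ by $O$ and ⊤ by $g(O,O,O)$. Replace each $A\equiv A'\sqcap A''$ by the equivalent pair $A\sqsubseteq A'$ and $A'\sqsubseteq g(A,A'',O)$.

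In each case, Lemma 1 yields a TBox $\mathcal T$ over $B$ with axioms of bounded size. It has a serial model if $s$ is not winning, and no model otherwise. Let its atoms be $A_1,\dots,A_n$. Obtain $\mathcal T'$ by substituting $v_ip$ for $A_i$, where

$$v_i=\Diamond^i\,\Box\,\Diamond^{n-i}.$$

A model of $\mathcal T'$ gives a model of $\mathcal T$ by interpreting $A_i$ as $v_ip$.

For the converse, we first define an auxiliary interpretation $\mathcal G$. Its elements of level $j$, for $0\le j\le n+1$, are $(*,j)$ and all $(S,j)$ with $S\subseteq\{1,\dots,n\}$. Its edges are $(*,j)\to(*,j+1)$ and $(S,j)\to(S,j+1)$ for $j\le n$, together with $(S,j)\to(*,j+1)$ for $j\in\{1,\dots,n\}\setminus S$. The atom $p$ holds exactly at the elements $(S,n+1)$. Then $(S,0)\in v_ip$ iff $i\in S$.

Let $\mathcal I$ be a serial model of $\mathcal T$. The elements of $\mathcal J$ are the tuples $z=(e,z_1,\dots,z_{n+1})$, where $e$ is in $\mathcal I$ and $z_j$ is an element of level $j$ in $\mathcal G$. Put $z_0=(\{i\mid e\in A_i^{\mathcal I}\},0)$. Let $p$ hold at $z$ iff it holds at $z_{n+1}$, and let

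$$z\to z'\iff e\to e'\ \text{ and }\ z_j\to z'_{j+1}\text{ for all }0\le j\le n.$$

The components of a successor can be chosen independently, and each has at least one choice. So, by induction on $|v|\le n+1$, we have $z\in vp$ in $\mathcal J$ iff $z_{n+1-|v|}\in vp$ in $\mathcal G$. In particular, $z\in v_ip$ iff $e\in A_i^{\mathcal I}$.

The first components of the successors of $z$ are exactly the successors of $e$. Hence a substituted concept holds at $z$ iff the original holds at $e$, and $\mathcal J\models\mathcal T'$.

Finally, let $\mathsf L_3\subseteq[B]$, so that $\neg\in[B]$. Each axiom of $\mathcal T'$ has boundedly many maximal blocks of equal quantifiers. Replacing the blocks $\Box^j$ by $\neg\Diamond^j\neg$, or the blocks $\Diamond^j$ by $\neg\Box^j\neg$, and expressing ¬ over $B$, increases the size by only a constant factor. ∎

The remaining lemmas concern a single quantifier. The first uses Lewis's idea [15] of simulating ⊤ by an atom, as does [17].

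**Lemma 15.** *Let $|Q|=1$, $B\not\subseteq\mathsf M$ and $B\not\subseteq\mathsf R_1$. Then $\mathrm{TCSAT}^{1,1}_Q(B)$ is EXPTIME-hard. If $B\not\subseteq\mathsf R_0$, so is $\mathrm{TSAT}^{1,2}_Q(B)$.*

*Proof.* A non-monotone operator becomes negation when all but one of its arguments are fixed to suitable constants. So we can eliminate the unwanted quantifier from the instances of Lemma 13 with linear growth. The results are instances over $B\cup\{\bot,\top\}$ without atoms. If $B\not\subseteq\mathsf R_0$, apply Lemma 2.

Now let $B\subseteq\mathsf R_0$, and take $f\in B\setminus\mathsf R_1$. Replace ⊥ by the equivalent concept $f(p,\dots,p)$, and ⊤ by $p$. Let $Z'$ be the resulting tested concept. Add $Z'\sqsubseteq p$. Also add $p\sqsubseteq\Box p$ if $Q=\{\forall\}$, and $\Diamond p\sqsubseteq p$ if $Q=\{\exists\}$.

A model of the old instance gives one of the new instance by making $p$ true everywhere. Conversely, restrict a model of the new instance to $p$. This preserves all truth values at the remaining elements. For ∀, the reason is that $p$ is closed under successors. For ∃, induction shows that every concept is contained in $p$, so no witness is lost. In the restriction, $p$ is equivalent to ⊤ and $Z'$ is nonempty. ∎

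Part (1) of the next lemma parallels the PSPACE-hardness of temporal Horn logic [8]. Spreading atoms along a path is a known technique in temporal logic [9].

**Lemma 16.** *Let $|Q|=1$.*

1. *If $\mathsf E_0\subseteq[B]$, then $\mathrm{TCSAT}^{1,1}_\forall(B)$ is PSPACE-hard.*
2. *If $\mathsf S_{11}\subseteq[B]$, then $\mathrm{TCSAT}^{1,1}_Q(B)$ is EXPTIME-hard.*
3. *If $\mathsf M\subseteq[B]$, then $\mathrm{TSAT}^{1,1}_Q(B)$ is EXPTIME-hard.*

*Proof.* Write $\bigcirc$ for the available quantifier. We first reduce the number of atoms in an instance $(\mathcal T,A_1)$ with atoms $A_1,\dots,A_n$ and axioms of the forms

$$A\sqsubseteq\bigcirc A',\quad\bigcirc A'\sqsubseteq A,\quad A\sqcap A'\sqsubseteq A'',\quad A\sqsubseteq\bot,\quad\top\sqsubseteq A\sqcup A'.\tag{10}$$

Put $\ell=2n+3$ and $K=p\sqcap\bigcirc p$. Let $C^\circ$ result from $C$ by simultaneously replacing $\bigcirc$ with $\bigcirc^\ell$ and $A_i$ with $K\sqcap\bigcirc^{2i+1}p$. Translate an axiom $C\sqsubseteq D$ of the first four forms to $K\sqcap C^\circ\sqsubseteq D^\circ$, and one of the last form to $K\sqsubseteq K\sqcap D^\circ$. If $\bigcirc=\Box$, add $K\sqsubseteq\Box^\ell K$. The new tested concept is $A_1^\circ$.

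The operators used lie in $\mathsf S_{11}$, and in $\mathsf E_0$ if the last form is absent. Each axiom has boundedly many occurrences of operators, so it can be rewritten over $B$ without new atoms.

A model of the new instance gives one of the old instance on the domain $K$. Its role is the ℓ-step relation, and $A_i$ is interpreted as $A_i^\circ$. Quantifiers keep their meaning because $A_i^\circ\sqsubseteq K$ and, for $\Box$, because of the added axiom.

Conversely, take a model of the old instance. Replace each element $e$ by a path $(e,0)\to\dots\to(e,\ell-1)$, and each edge $e\to e'$ by $(e,\ell-1)\to(e',0)$. Let $p$ hold at $(e,0)$, at $(e,1)$, and at those $(e,2i+1)$ with $e\in A_i$. Then $K$ holds exactly at the elements $(e,0)$, and $(e,0)\in C^\circ$ iff $e\in C$. This gives a model of the new instance.

(1) Take a position $s$ of length $m$ in the deterministic game. Test the concept $X_{s_1}\sqcap\Box X_{s_2}\sqcap\dots\sqcap\Box^{m-1}X_{s_m}$ with respect to $\Box\bot\sqsubseteq\bot$ and, for all triples $h$,

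$$X_{h_1}\sqcap\Box X_{h_2}\sqcap\Box^2X_{h_3}\sqsubseteq\begin{cases}\bot&\text{if }h\text{ is accepting},\\\Box^mX_{\delta_0(h)}&\text{otherwise.}\end{cases}$$

Extend $s$ to an infinite word by $s_{j+m}=\delta_0(s_js_{j+1}s_{j+2})$. The position is winning iff this word contains an accepting triple. If it contains none, the path labelled by the word is a model. Conversely, every model is serial. Induction then shows that an instance of the concept lies in $\Box^{j-1}X_{s_j}$ for all $j$, and that no triple of the word is accepting. Flattening brings the axioms into the first four forms of (10).

(2) Express the unavailable quantifier in $\mathcal H_s$ by negation, and flatten. Replace $A\equiv\neg A'$ by $\top\sqsubseteq A\sqcup A'$, $A\sqcap A'\sqsubseteq O$ and $O\sqsubseteq\bot$, with $O$ fresh. The other axioms are readily written in the forms (10), repeating atoms where necessary. Test a fresh atom.

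(3) By duality, let $\bigcirc=\Diamond$. To the translated TBox from (2), add $\top\sqsubseteq\bigsqcup_{j<\ell}\Diamond^jK$. This forces $K$ to be nonempty. It holds in the path model above because models of $\mathcal H_s$ are serial. If the disjunction is written as a balanced tree, rewriting it over $B$ takes polynomial size. ∎

**Lemma 17.** *For $k=1$ and $r=2$, the following problems are EXPTIME-hard: $\mathrm{TSAT}_\forall(B)$ if $\mathsf E\subseteq[B]$; $\mathrm{TSAT}_\exists(B)$ if $\mathsf V\subseteq[B]$; $\mathrm{TCSAT}_\forall(B)$ if $\mathsf E_0\subseteq[B]$; and $\mathrm{TCSAT}_\exists(B)$ if $\mathsf V_0\subseteq[B]$.*

*Proof.* We reduce from $\mathcal T\not\models A\sqsubseteq A'$ in $\mathcal{FL}_0$. For a fresh role $S$, let $\mathcal T_1=\mathcal T\cup\{\top\sqsubseteq\forall S.A\}$ and $C=\forall S.A'$. If the subsumption holds, then $C$ is true everywhere in every model of $\mathcal T_1$.

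Otherwise, take a model of $\mathcal T$ with an element $e$ in $A$ but not in $A'$. Form the usual functional model on the words over the roles of $\mathcal T$. The only $R$-successor of $w$ is $wR$, and an atom $Y$ holds at $w$ iff $e\in\forall w.Y$. The same equivalence follows for all $\mathcal{FL}_0$-concepts over these roles, so this is a model of $\mathcal T$. Let $S$ lead from every word to ε. We obtain a model of $\mathcal T_1$ in which $C$ is empty and all roles are total functions.

For the four problems, use the following instances, in order:

- $\mathcal T_2=\mathcal T_1\cup\{C\sqsubseteq\bot\}$;
- $\mathcal T_2^d$;
- $\mathcal T_2$ with ⊤ replaced by a fresh atom $U$, with $U\sqsubseteq\forall R.U$ added for every role $R$, and with tested concept $U$;
- $\mathcal T_1^d$ with tested concept $C^d$.

If the subsumption holds, each instance is unsatisfiable; for the third, restrict a supposed model to $U$. Otherwise each has a model whose roles are total functions. Flattening over $B$ preserves both properties.

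Now assign to all atoms and roles $Y$ distinct nonempty words $w_Y\in\{R_1,R_2\}^*$ of equal length. Let $\mathsf Q$ be the available quantifier. Replace each $\mathsf QR.$ by the string $\mathsf Qw_R.$, and each atom $Y$ by $\mathsf Qw_Y.p$. A model of the result gives a model of the original instance by composing roles.

Conversely, let $\mathcal I$ be a model whose roles are total functions. Let $e_0$ be an element, chosen in the tested concept if there is one. Define a map π on the binary tree $\{R_1,R_2\}^*$ by $\pi(xw_R)=R^{\mathcal I}(\pi(x))$, and let π take the value $e_0$ on words that end in no $w_R$. Put

$$p=\{xw_Y\mid Y\text{ is an atom and }\pi(x)\in Y^{\mathcal I}\}.$$

The code words are distinct and equally long. So π is well defined, and $xw_Y\in p$ iff $\pi(x)\in Y^{\mathcal I}$. By induction, a translated concept holds at $x$ iff the original holds at $\pi(x)$. The tree is therefore a model. ∎

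## 5 Conclusion

Theorems 5 and 6 determine which signatures make the satisfiability problems of sub-Boolean ALC intractable. With both quantifiers, the nontrivial cases of TCSAT, OSAT and OCSAT are EXPTIME-complete already with one role and a constant number of axioms. They need no atom if a constant is available, and one atom otherwise. The same holds for TSAT with two roles. Allowing only one role does make a difference for

- TSAT with unary operators only, or without atoms, which is in P;
- all four problems with only disjunction, constants and ∃, which are in P;
- the fragments with only conjunction, constants and ∀, where TSAT is in P and, given ⊓ and ⊥ and at least one atom, the other three problems are PSPACE-complete.

We have not classified the fragments that have one quantifier and no atoms, nor refined the cases in P. It is also open how small the constant $c$ in Theorem 5 can be.

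## References

1. B. Aspvall, M. F. Plass, R. E. Tarjan. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Inf. Process. Lett.* 8(3), 1979.
2. F. Baader, S. Brandt, C. Lutz. Pushing the EL envelope. *Proc. IJCAI*, 2005.
3. N. Bezhanishvili, B. ten Cate, A. Ganguly, A. Meier. Modal fragments. arXiv:2603.05055, 2026.
4. E. Böhler, N. Creignou, S. Reith, H. Vollmer. Playing with Boolean blocks, part I. *SIGACT News* 34(4), 2003.
5. A. Bouajjani, J. Esparza, O. Maler. Reachability analysis of pushdown automata: application to model-checking. *Proc. CONCUR*, 1997.
6. A. Chagrov, M. Rybakov. How many variables does one need to prove PSPACE-hardness of modal logics? *Advances in Modal Logic* 4, 2003.
7. A. K. Chandra, D. C. Kozen, L. J. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
8. C.-C. Chen, I-P. Lin. The computational complexity of satisfiability of temporal Horn formulas in propositional linear-time temporal logic. *Inf. Process. Lett.* 45(3), 1993.
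9. S. Demri, Ph. Schnoebelen. The complexity of propositional linear temporal logics in simple cases. *Inf. Comput.* 174(1), 2002.
10. F. M. Donini, M. Lenzerini, D. Nardi, B. Hollunder, W. Nutt, A. Marchetti-Spaccamela. The complexity of existential quantification in concept languages. *Artif. Intell.* 53(2–3), 1992.
11. J. Y. Halpern. The effect of bounding the number of primitive propositions and the depth of nesting on the complexity of modal logic. *Artif. Intell.* 75(2), 1995.
12. E. Hemaspaandra. The complexity of poor man's logic. *J. Log. Comput.* 11(4), 2001.
13. M. Hofmann. Proof-theoretic approach to description-logic. *Proc. LICS*, 2005.
14. M. Krötzsch, S. Rudolph, P. Hitzler. Complexity boundaries for Horn description logics. *Proc. AAAI*, 2007.
15. H. R. Lewis. Satisfiability problems for propositional calculi. *Math. Syst. Theory* 13, 1979.
16. A. Meier, T. Schneider. The complexity of satisfiability for sub-Boolean fragments of ALC. *Proc. DL*, 2010. arXiv:1001.4255.
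17. A. Meier, T. Schneider. Generalized satisfiability for the description logic ALC. *Theor. Comput. Sci.* 505, 2013. Earlier version: arXiv:1103.0853.
18. E. Post. *The Two-Valued Iterative Systems of Mathematical Logic*. Annals of Mathematics Studies 5, 1941.
19. M. Rybakov, D. Shkatov. Complexity and expressivity of propositional dynamic logics with finitely many variables. *Log. J. IGPL* 26(5), 2018.
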